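# Bounding the Distance from an Approximate Do-Calculus to a Causal Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strictly positive beliefs about all interventions on a finite set of discrete variables. We assume that every instance of Pearl's do-calculus holds up to ε in the distance measure of Chan and Darwiche. For diagrams without hidden confounders, we show that one causal network reproduces all these beliefs up to a constant multiple of ε. The constant depends on the size of the largest probability table, but not on the number of variables, the depth of the diagram or the smallest probability. We then allow hidden confounders. The beliefs still factor approximately into local mechanisms, with a constant that depends on table size and on one further graph parameter. We show that neither dependence can be removed. Finally, we determine the diagrams for which an approximate do-calculus implies closeness to a causal network with hidden variables. For every other diagram, even the exact rules do not imply that such a network exists.

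*Key words:* causal networks, do-calculus, sensitivity analysis, hidden confounders

## 1 Introduction

We show in this paper that a sparse causal diagram without hidden confounders can be given nearly correct numbers whenever its qualitative claims are nearly correct. The claims of a diagram are the equations licensed by the do-calculus [16]. Suppose that we hold strictly positive beliefs about every intervention, and that no equation of the calculus misstates any odds by more than a factor $e^{\varepsilon}$. We prove that there is then a single causal network such that

$$e^{-k\varepsilon}\le \frac{O'(\alpha\mid do(i),\beta)}{O(\alpha\mid do(i),\beta)}\le e^{k\varepsilon}$$

for every intervention $do(i)$ and all events $\alpha,\beta$ for which the ratio is defined. Here $O$ denotes our odds and $O'$ those of the network. The constant $k$ depends only on the size of the largest conditional probability table (CPT).

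Chan and Darwiche [3] obtained a guarantee of this form for a change in one conditional distribution of a network. There the structure is exact and the numbers are in doubt. We address the case in which the structure is in doubt. No network is then given, and one has to be found.

When $\varepsilon=0$, the problem is well understood. Causal networks are characterized by invariance conditions [2], and the factorization of Tian and Pearl [20] can be derived in the do-calculus [9]. The derivation handles one variable at a time, so with approximate premises its error grows with the number of variables. Kenig's bound for approximate d-separation [11] likewise sums one error per variable. Schulman and Srivastava [18] and Gordon et al. [7] study a different question, namely how identification formulas amplify errors in their inputs. We know of no earlier bound for our problem that is independent of the size of the diagram.

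We prove three further results about hidden confounders. First, approximately valid beliefs factor approximately into one mechanism per confounded component, and the errors of these mechanisms have a bounded *sum*. The bound depends on table size and on a parameter that we call the feedback number. Second, it must depend on both. Third, we give a graphical condition that is necessary and sufficient for the do-calculus to guarantee a nearby causal network.

Our main outside tool is the theorem of Kalton and Roberts on nearly additive set functions [10]; see also [5]. Appendix A contains the proofs.

## 2 Measuring violations of the do-calculus

The distance of [3], which is Hilbert's projective metric, is defined for strictly positive distributions by

$$D(P,P')=\ln\max_w\frac{P'(w)}{P(w)}-\ln\min_w\frac{P'(w)}{P(w)}.$$

It equals the largest change in the log-odds of any conditional event. It is additive over independent factors and is not increased by marginalizing or conditioning. It lies between $\max_w|\ln (P'(w)/P(w))|$ and twice that number.

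Let $V$ be a finite set of variables, each with finitely many values and at least two. We write $x$ for an instantiation of $V$, and $x_T$ for its restriction to $T\subseteq V$.

**Definition 2.1** *A causal state of belief $Pr$ specifies, for every $T\subseteq V$ and every setting of the other variables, a strictly positive distribution over $T$:*

$$Q_T(x)\overset{def}{=}Pr(x_T\mid do(x_{V\setminus T})).$$

*The distance $D(Pr,Pr')$ between two states is the largest distance between their corresponding distributions.*

We assume no relation among these distributions, and no lower bound on their entries.

A *diagram* $G$ on $V$ has directed edges, which form no cycle, and possibly bidirected edges, which stand for hidden confounding. We write $pa(S)$ for the set of parents of members of $S$, and $fam(S)=S\cup pa(S)$. A set $A\subseteq T$ is *ancestral in $T$* if $pa(A)\cap T\subseteq A$.

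**Definition 2.2** *A causal network for $G$ has mutually independent finite hidden variables, where any two children of the same hidden variable are joined by a bidirected edge. It also has a CPT $\theta_v$ for each $v\in V$, given its parents and its hidden parents $h_v$. It induces*

$$Q_T(x)=\sum_h Pr(h)\prod_{v\in T}\theta_v(x_v\mid x_{pa(v)},h_v).$$

Without bidirected edges, this is an ordinary causal belief network.

Every causal network obeys Pearl's three rules [16]. Let $I,Y,Z,W$ be disjoint sets of variables. An overline deletes the edges with an arrowhead at a set, and an underline deletes the directed edges leaving it.

1. $Pr(Y\mid do(i),z,w)=Pr(Y\mid do(i),w)$, if $I\cup W$ d-separates $Y$ from $Z$ in $G_{\overline I}$.
2. $Pr(Y\mid do(i),do(z),w)=Pr(Y\mid do(i),z,w)$, if it does so in $G_{\overline I\,\underline Z}$.
3. $Pr(Y\mid do(i),do(z),w)=Pr(Y\mid do(i),w)$, if it does so in $G_{\overline I\,\overline{Z'}}$. Here $Z'$ consists of the members of $Z$ that are not ancestors of $W$ in $G_{\overline I}$.

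**Definition 2.3** *The violation $\varepsilon(Pr)$ of $G$ by $Pr$ is the largest distance between the two sides of an instance of these rules, viewed as distributions over $Y$.*

If a causal network for $G$ induces the state $Pr'$, the triangle inequality gives

$$\varepsilon(Pr)\le 2D(Pr,Pr').\tag{1}$$

Our subject is the reverse inequality. It matters here that the rules apply to sets of variables. Many independent, weakly correlated pairs violate the empty diagram only slightly when $Y$ is a single variable, yet are far from every network for it.

## 3 Diagrams without hidden confounders

In this section $G$ has no bidirected edges. Each family $fam(v)$ has at most $m$ variables and at most $M$ instantiations. We take both bounds to be the smallest possible, so $2^m\le M$.

**Theorem 3.1** *For every causal state of belief $Pr$, some causal network for $G$ induces a state $Pr'$ with*

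$$D(Pr,Pr')\le 10^4M^4(4m^2)^m\,\varepsilon(Pr).$$

We have not optimized the constant. It does not involve the number of variables, the depth, the treewidth or the number of children of a variable.

Together with Inequality 1, the theorem says that the error of the best network equals the largest violation of a single rule, up to a factor that depends only on $M$. Hence, if no network fits well, a comparison between at most two experiments reveals this.

The theorem also bounds the error of a conclusion regardless of the length of its derivation.

**Corollary 3.1** *Consider an equation that holds in every causal network for $G$ with positive CPTs. Suppose that its sides are built by sums, products and quotients from a total of $j$ positive probability terms, where a term under a summation sign counts once. Under any state $Pr$, the logarithms of the two sides differ by at most $10^4M^4(4m^2)^m\,j\,\varepsilon(Pr)$.*

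An example with $j=3$ is $Pr(x)=Q_A(x)\,Q_{V\setminus A}(x)$, where $A$ is any set of variables.

The next result is a counterpart, for changes to many CPTs, of the locality theorem in [3, Theorem 4.1].

**Theorem 3.2** *Let two networks for $G$, with positive CPTs $\theta$ and $\theta'$, induce $Pr$ and $Pr'$. Let $\delta_v=\max_{\mathbf u}D(\theta_v(\cdot\mid\mathbf u),\theta'_v(\cdot\mid\mathbf u))$. Then*

$$\frac1{mM}\sum_v\delta_v\le D(Pr,Pr')\le 2\sum_v\delta_v.$$

The network of Theorem 3.1 is therefore nearly unique. For fixed $M$, any two such networks differ by $O(\varepsilon(Pr))$ in total over all their CPTs.

### 3.1 Comparison with measured CPTs

A natural way to obtain the CPT of a variable is to set all other variables and record its distribution. This does not achieve the bound of Theorem 3.1.

**Example 3.1** *Let $G$ have $n$ binary variables and no edges. Let $\pi$ make them independent, each equal to 1 with probability $p$. Obtain $P$ from $\pi$ by multiplying the weight of every world except the all-zero world by $e^\varepsilon$ and normalizing. Let each $Q_T$ be the marginal of $P$ on $T$.*

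*This state is within $\varepsilon$ of the network $\pi$, so its violation is at most $2\varepsilon$. As $p\to0$, the measured odds of each variable exceed those under $\pi$ by a factor tending to $e^\varepsilon$. Comparing the all-one and all-zero worlds shows that the measured network is at distance at least $(n-1)\varepsilon-o(1)$ from the state.*

### 3.2 Comparison with KL-divergence

Theorem 3.1 fails if violations and distances are both measured by average KL-divergence.

**Example 3.2** *Let $G$ again have no edges. Let $X_1,\dots,X_n$ be identically noisy copies of a hidden bit $B$, independent given $B$. Let each $Q_T$ be the marginal on $T$. Rule 3 holds exactly. For Rules 1 and 2, the average divergence is a conditional mutual information, which is at most the entropy $H(B)$. However, the divergence from the joint distribution to every network for $G$ is at least*

$$\sum_iH(X_i)-H(X_1,\dots,X_n)\ge n\,I(X_1;B)-H(B),$$

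*which grows linearly with $n$.*

## 4 Diagrams with hidden confounders

We now let $G$ be any diagram. Its *components*, usually called c-components [20], are the connected components of its bidirected part. Let $m$ be the largest number of variables in $fam(C)$ over all components $C$, and let $M$ be the largest number of instantiations of $fam(C)$.

The *component graph* has an edge $C\to C'$ when $C\ne C'$ and $C$ contains a parent of a member of $C'$. This graph may have cycles.

**Definition 4.1** *Let $\Lambda(C)$ consist of $C$ and those of its immediate successors in the component graph that have a directed path back to $C$. The feedback number of $G$ is $r=\max_C|\Lambda(C)|$.*

We have $r=1$ whenever the component graph is acyclic. If each variable has at most $c$ children, then $r\le 1+mc$. Throughout, we set

$$K=5000\,r^2M^4(4rm^2)^m.$$

### 4.1 Factoring beliefs into mechanisms

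**Definition 4.2** *A mechanism for a component $C$ gives, for each $S\subseteq C$, a positive function $q_S$ of $x_{fam(S)}$ that sums to 1 over $x_S$. In particular $q_\emptyset=1$. Its defect $\delta_C$ is the least number such that, for all $A\subseteq S\subseteq C$ and all $x$,*

$$\Big|\ln\sum_{x_{S\setminus A}}q_S-\ln q_A\Big|\le\delta_C\quad\text{if $A$ is ancestral in $S$,}\tag{2}$$

$$|\ln q_S-\ln q_A-\ln q_{S\setminus A}|\le\delta_C\quad\text{if no bidirected edge joins $A$ and $S\setminus A$.}\tag{3}$$

With defect zero, these are the identities of Tian and Pearl [20] that underlie causal identification. A mechanism for a single variable is just a CPT, and its defect is zero.

**Theorem 4.1** *For every diagram $G$ and causal state of belief $Pr$, there are mechanisms for the components of $G$ such that*

$$\Big|\ln Q_T(x)-\sum_C\ln q_{T\cap C}(x)\Big|\le K\varepsilon(Pr)\quad\text{for all $T$ and $x$,}\tag{4}$$

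*and $\sum_C\delta_C\le K\varepsilon(Pr)$.*

**Corollary 4.1** *If $A$ and $B$ are disjoint and no bidirected edge joins them, then $|\ln Q_{A\cup B}-\ln Q_A-\ln Q_B|\le4K\varepsilon(Pr)$.*

The constant has to grow with the table size and with the feedback number.

**Theorem 4.2** *For all $k\ge1$ and $\varepsilon>0$, there is a diagram over binary variables of each of the following kinds:*

*(a) with $k+1$ variables and no bidirected edges, so that $r=1$;*

*(b) with $k(2k+1)$ variables and $m\le6$.*

*Each has a state of violation at most $\varepsilon$ such that, for every choice of mechanisms, the left side of Inequality 4 is at least $k\varepsilon/6$ for some $T$ and $x$.*

The defects in Theorem 4.1 also cannot be required to vanish.

**Example 4.1** *Consider the binary diagram $u\to a\leftrightarrow b\leftarrow v$ and a small $t>0$. Let $Q_{\{a,b\}}$ give the outcomes $01$ and $10$ probabilities $(t,t^2)$ when $u=v$, and $(t^2,t)$ otherwise. The outcomes $00$ and $11$ share the remaining mass equally. When only one of $a,b$ is free, it is uniform. When free, $u$ and $v$ are uniform independent roots.*

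*The violation is $O(t)$. If neither side of a rule observes or predicts both $a$ and $b$, then both sides are within $O(t)$ of uniform. Otherwise, since $a$ and $b$ are colliders, the only nontrivial instances permitted are those of Rule 2 with $Z\subseteq\{u,v\}$. These hold exactly.*

*In a mechanism of defect zero, $q_{\{a,b\}}(01)-q_{\{a,b\}}(10)$ is a function of $v$ minus a function of $u$. So the four cells to which we gave probability $t$ must have the same total as the four to which we gave $t^2$. The error of such a mechanism is at least $\frac12\ln(1/t)$, which diverges as the violation tends to zero.*

### 4.2 When the do-calculus guarantees a network

With hidden variables, causal networks can obey inequalities as well as equations [19]. We now determine when the do-calculus nevertheless suffices. Let $sp[v]$ consist of $v$ and its neighbors along bidirected edges.

**Definition 4.3** *Write $a\sqsubseteq b$ if $pa(a)\subseteq pa(b)$ and $sp[a]\subseteq sp[b]$. A diagram is nested if, for each edge $a\leftrightarrow b$, no directed edge joins $a$ and $b$, and either $a\sqsubseteq b$ or $b\sqsubseteq a$.*

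Diagrams without confounders are nested, and so is the front-door diagram. The instrumental variable diagram is not.

**Theorem 4.3** *Fix a diagram $G$ and the domains of its variables.*

*(a) If $G$ is nested, every causal state of belief $Pr$ is within distance $10mK\varepsilon(Pr)$ of a state induced by a causal network for $G$.*

*(b) If $G$ is not nested, some causal state of belief has violation zero but is induced by no causal network for $G$.*

Thus, whenever the exact do-calculus characterizes the positive causal networks of a diagram, it does so stably, with a constant that depends only on $M$ and $r$. The corresponding exact question for observational distributions was studied by Henson, Lal and Pusey [8] and by Evans [4].

## 5 Conclusion

We showed that, for strictly positive beliefs and diagrams with bounded tables and no confounders, an approximate do-calculus implies closeness to a causal network, with no loss in the number of variables. With confounders, we obtained such a bound for factorization into mechanisms, provided that the feedback number is also bounded. We then showed that the nested diagrams are exactly those for which a nearby causal network is guaranteed.

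The results assume beliefs about all interventions, and they exclude zero probabilities. The constants are large, and the proof gives no efficient procedure for finding the network. The optimal dependence on $M$ and $r$ remains open.

## A Proofs

For positive functions, $f\approx_c g$ means that $|\ln f-\ln g|\le c$ everywhere. This relation is preserved when variables are summed out. For $Y\subseteq T$, we write $Q_T[Y]=Q_T/\sum_{x_Y}Q_T$ for the conditional distribution of $Y$ given the rest of $T$.

**Proof of Theorem 3.1** Apply Theorem 4.1, which is proved below. Components are single variables and $r=1$, so the mechanisms are the CPTs of a network. By Inequality 4, its distance from $Pr$ is at most $2K\varepsilon(Pr)$. □

**Proof of Corollary 3.1** Take $Pr'$ from Theorem 3.1. The equation is exact for $Pr'$. The logarithm of each term changes by at most $D(Pr,Pr')$ in passing to $Pr$. These errors add under products and quotients, and the error of a sum is at most the largest error of a summand. □

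**Proof of Theorem 3.2** We have $\theta_v\approx_{\delta_v}\theta'_v$, which gives the upper bound.

For the lower bound, color the variables greedily in topological order with $m$ colors, so that adjacent variables have different colors. Some color class $T$ has $\sum_{v\in T}\delta_v\ge\frac1m\sum_v\delta_v$. Under $do(x_{V\setminus T})$ both networks give product distributions, so their distance is the sum of the local distances at the selected parent values. Choose $x_{V\setminus T}$ uniformly at random. Each $v\in T$ receives a maximizing parent instantiation with probability at least $1/M$. Taking expectations proves the bound. □

**Proof of Theorem 4.1** Write $\varepsilon=\varepsilon(Pr)$. We use two lemmas.

**Lemma A.1 (Kalton and Roberts [10])** *Let $\varphi$ be a real function on the subsets of a finite set. Suppose that $\varphi(\emptyset)=0$ and that $|\varphi(A\cup B)-\varphi(A)-\varphi(B)|\le c$ for all disjoint $A,B$. Then there is an additive set function $\mu$ with $|\varphi(A)-\mu(A)|\le45c$ for all $A$.*

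The second lemma contains all that we need from the do-calculus. Part (e) follows the derivation in [9], but processes a whole layer of variables at each step.

**Lemma A.2** *Let $T\subseteq V$.*

*(a) If $A$ is ancestral in $T$, then $\sum_{x_{T\setminus A}}Q_T\approx_\varepsilon Q_A$.*

*(b) If $x$ and $x'$ agree on $fam(T)$, then $|\ln Q_T(x)-\ln Q_T(x')|\le2\varepsilon$.*

*(c) Let $Y,Z\subseteq T$ be disjoint. Suppose that $Z$ has no parent in $Y$, and that no bidirected edge joins $Z$ and $T\setminus Z$. Then $D(Q_T[Y],Q_{T\setminus Z}[Y])\le\varepsilon$ for all values of the variables outside $Y$.*

*(d) If $A$ is ancestral in $T$ and no bidirected edge joins $A$ and $T\setminus A$, then $Q_T\approx_{2\varepsilon}Q_AQ_{T\setminus A}$.*

*(e) Let $A\subseteq T$, with no bidirected edge joining $A$ and $T\setminus A$. If every directed path within $T$ has at most $h$ variables, then $Q_T\approx_{6h\varepsilon}Q_AQ_{T\setminus A}$.*

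For (a), use Rule 3 with $I=V\setminus T$, $Y=A$, $Z=T\setminus A$ and $W=\emptyset$. In the graph of its side condition, every member of $Z$ is isolated.

For (b), note that $T$ is ancestral in $T\cup(V\setminus fam(T))$. Apply (a) at $x$ and at $x'$. The two marginals that appear are equal.

For (c), use Rule 2 with $I=V\setminus T$ and $W=T\setminus(Y\cup Z)$. In the graph of its side condition, a path from $Y$ can first enter $Z$ only by an edge $w\to z$ with $w\notin Y\cup Z$. Then $w\in I\cup W$ is a non-collider, and it blocks the path.

Part (d) follows from (a) and from (c) with $Z=A$ and $Y=T\setminus A$.

For (e), let the level of $v\in T$ be the largest number of variables on a directed path within $T$ that ends at $v$. Split each level into its parts inside and outside $A$. List these parts by increasing level as $Y_1,\dots,Y_{2h}$, and put $T_i=Y_1\cup\dots\cup Y_i$. No member of $Y_i$ has a child in $T_i$. If $Y_i\subseteq A$, then (a), (c) and (a) give

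$$\frac{Q_{T_i}}{Q_{T_{i-1}}}\approx_\varepsilon Q_{T_i}[Y_i]\approx_\varepsilon Q_{T_i\cap A}[Y_i]\approx_\varepsilon\frac{Q_{T_i\cap A}}{Q_{T_{i-1}\cap A}}.$$

Otherwise the same holds with $T\setminus A$ in place of $A$. Multiplying over $i$ proves (e), and with it the lemma.

We now prove the theorem in five steps.

*Step 1: coloring the components.* Say that $C'\ne C$ *interferes with* $C$ if the component graph has a directed path of length 0, 1 or 2 from $C'$ to a member of $\Lambda(C)$. A component has at most $m-1$ immediate predecessors. Hence fewer than $rm^2$ components interfere with any given one.

Join two components if either interferes with the other. Every subgraph of the resulting graph has a vertex of degree less than $2rm^2$. We can therefore partition the components into $\chi=2rm^2$ classes, some possibly empty, with no interference inside a class. In particular, no edge of $G$ joins two components of one class.

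*Step 2: constructing the mechanisms.* Fix a class $\mathcal Y$, and consider pairs $\omega=(T,x)$ with $T\subseteq\bigcup\mathcal Y$. For $\mathcal S\subseteq\mathcal Y$, put

$$\varphi_\omega(\mathcal S)=\ln Q_{T\cap\bigcup\mathcal S}(x).$$

By Lemma A.2(d) and Lemma A.1, there is an additive function $\mu_\omega$ within $90\varepsilon$ of $\varphi_\omega$.

The number $\mu_\omega(C)$ may depend on all of $\omega$. We make it local by averaging, in the spirit of decoding arguments for direct product tests [13]. Say that $\omega'=(T',x')$ *agrees with $\omega$ at $C$* if $T'\cap C=T\cap C$ and $x'=x$ on $fam(T\cap C)$. For a uniformly random $\omega'$, this event has probability $p_C\ge2^{-|C|}/M\ge M^{-2}$. Define

$$g_C(\omega)=\mathbb E\big[\mu_{\omega'}(C)\mid\omega'\text{ agrees with $\omega$ at }C\big].$$

This depends only on $T\cap C$ and $x_{fam(T\cap C)}$.

Let $\mathcal E$ be the set of components at which $\omega'$ agrees with $\omega$. For every $\mathcal S\subseteq\mathcal E$, Lemma A.2(b) gives $|\varphi_{\omega'}(\mathcal S)-\varphi_\omega(\mathcal S)|\le2\varepsilon$. Hence

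$$|\mu_{\omega'}(\mathcal S)-\mu_\omega(\mathcal S)|\le182\varepsilon.$$

So among the differences $\mu_{\omega'}(C)-\mu_\omega(C)$ with $C\in\mathcal E$, the positive ones total at most $182\varepsilon$, and the negative ones total at least $-182\varepsilon$. Therefore

$$\Big|\sum_{C\in\mathcal Y}\big(g_C(\omega)-\mu_\omega(C)\big)\Big|=\Big|\mathbb E\sum_{C\in\mathcal E}\frac{\mu_{\omega'}(C)-\mu_\omega(C)}{p_C}\Big|\le182M^2\varepsilon.$$

Since $M\ge2$, it follows that $|\ln Q_T(x)-\sum_Cg_C(\omega)|\le205M^2\varepsilon$.

Let $q_{T\cap C}$ be $\exp g_C$, normalized over $x_{T\cap C}$. No edge joins two components of $\mathcal Y$, so the product of the normalizing constants is $\sum_{x_T}\exp\sum_Cg_C$. Its logarithm is at most $205M^2\varepsilon$ in absolute value, because $Q_T$ sums to 1.

Carry out this construction for every class. For arbitrary $T\subseteq V$, define

$$\Pi_T=\prod_Cq_{T\cap C},\qquad e(T)=\max_x|\ln Q_T(x)-\ln\Pi_T(x)|.$$

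We have shown that

$$e(T)\le\beta\overset{def}{=}410M^2\varepsilon\quad\text{if $T$ lies within one class.}\tag{5}$$

Splitting off one class at a time by Lemma A.2(e), we also get

$$e(T)\le\chi(6h\varepsilon+\beta)\quad\text{if directed paths within $T$ have at most $h$ variables.}\tag{6}$$

*Step 3: summing the defects.* For each component $C$, choose sets $A_C\subseteq S_C\subseteq C$ and an instantiation $x^C$ of $fam(C)$ that attain $\delta_C$. Divide each class into four groups, according to whether the defect is attained in (2) or (3), and to the sign of the expression there.

Fix a group and an instantiation $x$. Let $\mathcal S(x)$ consist of the components $C$ of the group for which $x$ agrees with $x^C$. Let $S$ and $A$ be the unions of their sets $S_C$ and $A_C$. No edges join these components, and their errors have the same sign. So, according to the group, $\sum_{C\in\mathcal S(x)}\delta_C$ equals the value at $x$ of

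$$\Big|\ln\sum_{x_{S\setminus A}}\Pi_S-\ln\Pi_A\Big|\qquad\text{or}\qquad|\ln\Pi_S-\ln\Pi_A-\ln\Pi_{S\setminus A}|.$$

By (5) and Lemma A.2(a), the first is at most $2\beta+\varepsilon$. By (5) and Lemma A.2(e) with $h=m$, the second is at most $3\beta+6m\varepsilon$. Both bounds are at most $4\beta$.

For a uniformly random $x$, each component of the group lies in $\mathcal S(x)$ with probability at least $1/M$. The defects of a group therefore total at most $4M\beta$, and

$$\Delta\overset{def}{=}\sum_C\delta_C\le16\chi M\beta\le K\varepsilon.\tag{7}$$

*Step 4: normalization.* Let $v$ be the last variable of $T$ in a topological order, and let $C$ be its component. The only factor of $\Pi_T$ that depends on $x_v$ is $q_{T\cap C}$. So (2) gives $\sum_{x_v}\Pi_T\approx_{\delta_C}\Pi_{T\setminus\{v\}}$. Repeating this gives $\sum_{x_T}\Pi_T\approx_{m\Delta}1$.

Put $R_T=\ln Q_T-\ln\Pi_T$. For fixed $x_{V\setminus T}$, the number $-\ln\sum_{x_T}\Pi_T$ lies between the smallest and largest values of $R_T$. Hence

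$$e(T)\le m\Delta+\max\{|R_T(x)-R_T(x')|:\ x=x'\text{ outside }T\}.\tag{8}$$

*Step 5: arbitrary experiments.* Call $T$ *$k$-sparse* if each component that meets $T$ has fewer than $k$ immediate predecessors that meet $T$. Let $e_k$ be the largest value of $e(T)$ over $k$-sparse sets. Only the empty set is 0-sparse, so $e_0=0$. Every set is $m$-sparse. We bound $e_k$ in terms of $e_{k-1}$.

Let $T$ be $k$-sparse, and fix a class. Let $\mathcal Y_T$ be the set of its components that meet $T$. Define three subsets of $T$:

- $Y$ consists of the variables of $T$ in members of $\mathcal Y_T$.
- $A$ consists of the variables of $T$ in members of $\Lambda(C)$, for $C\in\mathcal Y_T$. Thus $Y\subseteq A$.
- $N$ consists of the variables of $T\setminus A$ in immediate successors of members of $\mathcal Y_T$.

Each is the intersection of $T$ with a union of components. Put $T'=A\cup N$. We need three facts.

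First, $A$ is ancestral in $T'$. Suppose that an edge leads from $u\in N$ into a member of $\Lambda(C)$, where $C\in\mathcal Y_T$. The component $E$ of $u$ is an immediate successor of some $C'\in\mathcal Y_T$. If $C'\ne C$, then $C'$ interferes with $C$. If $C'=C$, then $E$ has a path back to $C$, so $u\in A$. Both are impossible.

Second, directed paths within $A$ have at most $rm$ variables. Indeed, for distinct $C,C'\in\mathcal Y_T$, a common member of $\Lambda(C)$ and $\Lambda(C')$, or an edge between them, would be an interference.

Third, $N$ is $(k-1)$-sparse. Each component that meets $N$ has an immediate predecessor in $\mathcal Y_T$, and this predecessor meets $T$ but not $N$.

Since $\Pi_{T'}=\Pi_A\Pi_N$, these facts, Lemma A.2(d) and (6) give

$$e(T')\le2\varepsilon+\gamma+e_{k-1},\qquad\text{where }\gamma=\chi(6rm\varepsilon+\beta).$$

Now let $x$ and $x'$ differ only on $Y$. The set $Z=T\setminus T'$ has no parent in $Y$ and no bidirected edge to $T'$. By Lemma A.2(c), the logarithms of $Q_T(x)/Q_T(x')$ and $Q_{T'}(x)/Q_{T'}(x')$ differ by at most $\varepsilon$. The corresponding ratios for $\Pi_T$ and $\Pi_{T'}$ are equal, because $\Pi_Z$ does not depend on $x_Y$. Hence

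$$|R_T(x)-R_T(x')|\le\varepsilon+2e(T')\le5\varepsilon+2\gamma+2e_{k-1}.$$

Any two instantiations that agree outside $T$ are linked by $\chi$ such changes, one for each class. By (7) and (8),

$$e_k\le2\chi e_{k-1}+\chi c_0,\qquad\text{where }c_0=5\varepsilon+2\gamma+16mM\beta.$$

It follows that $e_m\le(2\chi)^mc_0$. Since $2^m\le M$, we have $m\le M/2$, which gives $c_0\le10r^2M^2\beta=4100r^2M^4\varepsilon$. Thus $e_m\le K\varepsilon$, which is Inequality 4. □

**Proof of Corollary 4.1** By (3), $\Pi_{A\cup B}\approx_\Delta\Pi_A\Pi_B$. Now apply Inequality 4 three times. □

**Proof of Theorem 4.2** All variables take values $\pm1$. Choose $\eta$ with $\ln\frac{1+\eta}{1-\eta}=\varepsilon$, and note that $|\ln(1-\eta)|\ge\varepsilon/2$. In every experiment the free variables will be independent, and each will be either uniform or *biased*, with mean $\eta$. Rule 1 then holds exactly. An instance of Rule 2 or 3 is violated by $\varepsilon$ times the number of variables in $Y$ whose bias differs between its two sides. We show that this number is at most one.

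We also exhibit a union of components $A$ such that $|\ln Q_V-\ln Q_A-\ln Q_{V\setminus A}|=k|\ln(1-\eta)|$ when all variables equal $-1$. Since $\Pi_V=\Pi_A\Pi_{V\setminus A}$ for any mechanisms, one of the three errors is then at least $k\varepsilon/6$.

(a) Take $v_1,\dots,v_{k+1}$, with $v_i\to v_j$ for all $i<j$. For $i\le k$, let $v_i$ be biased exactly when $v_{i+1}$ is set by intervention. The last variable is uniform. A bias in $Y$ changes only if $v_i\in Y$ and $v_{i+1}\in Z$. For Rule 2, the edge $v_i\to v_{i+1}$ forbids this. For Rule 3, it cannot happen at two indices $i<j$, because the edge $v_{i+1}\to v_j$ would join $Z$ to $Y$. Take $A$ to be the variables of odd index.

(b) For each $j\le k$, take a directed path

$$u_{j,1}\to\dots\to u_{j,k}\to y_j\to c_{j,1}\to\dots\to c_{j,k}.$$

Include the edges $y_j\to c_{j,t}$ and $u_{j,t}\leftrightarrow c_{j,t}$ for all $t$, and $c_{i,k}\to u_{j,i}$ for all $i<j$. This diagram is acyclic and has $m\le6$. Let $B_j$ consist of all $u_{j,t}$ and $c_{j,t}$. Let $y_j$ be biased exactly when all of $B_j$ is free, and let all other variables be uniform. Take $A=\{y_1,\dots,y_k\}$.

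Suppose that an instance of Rule 2 or 3 changes the bias of both $y_i,y_j\in Y$, where $i<j$. Then $I$ misses $B_i\cup B_j$, and there is some $z\in Z\cap B_i$. Replace bidirected edges by hidden parents, and add a new root $F\to z$. The side condition implies that, in $G_{\overline I}$ so extended, $F$ is d-separated from $Y$ by $I\cup W\cup Z$ for Rule 2, and by $I\cup W$ for Rule 3 [16, Appendix].

However, d-separation is equivalent to separation in the moral graph of the ancestors of the sets involved [12]. Every member of $B_i$ is an ancestor of $y_j$. If $z=c_{i,t}$, then $F$ is adjacent to $y_i$ in this moral graph. If $z=u_{i,t}$, then both are adjacent to the hidden parent of $u_{i,t}$ and $c_{i,t}$. Either case is a contradiction. □

**Proof of Theorem 4.3(a)** Break ties in $\sqsubseteq$ by a fixed ordering of $V$, to obtain a strict partial order $<$. Two variables are comparable exactly when a bidirected edge joins them. The variables above any $a$ form a chain: if $a<b$ and $a<c$, then $c\in sp[a]\subseteq sp[b]$. Hence each component $C$ has a greatest element $t$.

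There is no directed edge inside $C$. Its tail would be a parent of $t$, and would also be equal to $t$ or joined to $t$ by a bidirected edge. So every subset of $C$ is ancestral in $C$.

Take the mechanisms of Theorem 4.1. Let $L(v)=\{u:u<v\}$ and $L[v]=L(v)\cup\{v\}$, and define

$$\theta_v=q_{L[v]}\Big/\sum_{x_v}q_{L[v]}.$$

Since $pa(L[v])=pa(v)$, this is a distribution for $v$ given $L(v)\cup pa(v)$.

List $C$ in an order extending $<$. Let $C_i$ consist of its first $i$ variables, and let $v$ be the last of these. No bidirected edge joins $L[v]$ to $C_i\setminus L[v]$, since a variable comparable to a member of $L[v]$ is either in $L[v]$ or above $v$. Two uses of (3) and one of (2) give

$$q_{C_i}/q_{C_{i-1}}\approx_{2\delta_C}q_{L[v]}/q_{L(v)}\approx_{\delta_C}\theta_v.$$

Multiply over $i$, and use (2) once more. For all $S\subseteq C$, we obtain

$$q_S\approx_{4m\delta_C}q'_S\overset{def}{=}\sum_{x_{C\setminus S}}\prod_{v\in C}\theta_v.$$

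We realize $q'$ with response functions [14]. For each $v$, let the hidden variable $H_v$ be a random function from instantiations of $L(v)\cup pa(v)$ to values of $v$, with entries drawn independently from $\theta_v$. Its children are $v$ and the variables above $v$, which are pairwise joined by bidirected edges. Each variable $w$ computes recursively

$$\xi_u=H_u(\xi_{L(u)},x_{pa(u)})\qquad\text{for }u\in L[w],$$

and takes the value $\xi_w$. It can do so because $pa(u)\subseteq pa(w)$.

For fixed parent values, $\xi_C$ has distribution $\prod_{v\in C}\theta_v$. The network therefore induces $Q'_T=\prod_Cq'_{T\cap C}$. By Theorem 4.1, $|\ln Q_T-\ln Q'_T|\le(4m+1)K\varepsilon(Pr)$. The distance is at most twice this, and hence at most $10mK\varepsilon(Pr)$. □

**Proof of Theorem 4.3(b)** In this proof, $x$ and $y$ denote variables. For an edge $a\leftrightarrow b$, call a member of $pa(a)\setminus pa(b)$ a *private parent* of $a$, and a member of $sp[a]\setminus sp[b]$ a *private spouse* of $a$. We claim that some edge $a\leftrightarrow b$ has one of the following patterns.

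1. There is an edge $a\to b$.
2. $a$ has a private parent $x$, and $b$ has a private parent $y$.
3. $b$ has a private spouse $y$, and $y\to a$.
4. $a$ has a private parent $x$, and $b$ has a private spouse $y\notin pa(a)$.
5. $a$ has a private spouse $x$, $b$ has a private spouse $y$, and there is no directed edge among these four variables.

In patterns 2–5, we may assume that pattern 1 occurs nowhere in $G$.

To prove the claim, suppose that patterns 1–4 are absent. Then, whenever one end of an edge has a private parent or spouse, the other end has no private parent. Since $G$ is not nested, some edge $a\leftrightarrow b$ thus has private spouses $x$ and $y$ at its two ends, and $pa(a)=pa(b)$. For the edge $x\leftrightarrow a$, the variable $b$ is a private spouse of $a$, so $pa(x)\subseteq pa(a)$. Likewise $pa(y)\subseteq pa(b)$. Any parent of one of the four variables is therefore a parent of both $a$ and $b$. None of the four can be such a parent, so we have pattern 5.

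*Constructing the state.* Patterns 2, 4 and 5 use a noisy Popescu–Rohrlich box [17], which Fritz [6] also used for the four-cycle. We generate it with signed probabilities, a device familiar from [1].

Split the domain of each variable $v$ into two nonempty parts, labeled by a sign $\hat v=\pm1$. Given its sign, the value of a free variable is uniform in the corresponding part. Hidden signs, and all signs not specified below, are uniform and independent. Let $b$ take the sign $\pm1$ with weight $(1\pm\rho f)/2$, where $f$ is defined as follows.

- In pattern 1, $a$ and $b$ share a hidden sign $\sigma$. When free, $a$ takes the sign $\sigma$. Put $f=\hat a-2\sigma$.
- In patterns 2–5, $a$ and $b$ share hidden signs $\alpha_+$ and $\alpha_-$. When free, $a$ takes the sign $\alpha_s$. The table below gives $s$, $t$ and $f$. In it, $\sigma$ is a hidden sign shared by $x$ and $a$, which $x$ copies when free. Similarly, $\tau$ is shared by $y$ and $b$, and $y$ copies it when free.

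| Pattern | $s$ | $t$ | $f$ |
|---|---|---|---|
| 2 | $\hat x$ | $\hat y$ | $\alpha_++t\alpha_-$ |
| 3 | $\hat y$ | $\tau$ | $3\alpha_{-t}-\alpha_t$ |
| 4 | $\hat x$ | $\tau$ | $\alpha_++t\alpha_-$ |
| 5 | $\sigma$ | $\tau$ | $\alpha_++t\alpha_-$ |

Define $Pr_\rho$ by the formula of Definition 2.2. Summing out the hidden signs shows that the signs of a free set $T$ have weight $2^{-|T|}(1+\rho g)$, where:

- In pattern 1 with $b$ free, $g=-\hat a\hat b$ if $a$ is free, and $g=\hat a\hat b$ otherwise.
- In pattern 3 with $a,b$ free, $g=-\hat a\hat b$ if $y$ is free, and $g=\hat a\hat b$ otherwise.
- In patterns 2, 4 and 5 with $a,b$ free, $g=\hat a\hat b\langle s,t\rangle$. Here $\langle s,t\rangle$ is $-1$ if $s=t=-1$, and $1$ otherwise. If $\sigma$ or $\tau$ is not copied by a free variable, $g$ is averaged over it.
- In all other cases, $g=0$.

Thus $Pr_\rho$ is a causal state of belief whenever $|\rho|<1$. For $|\rho|\le1/4$ it is induced by a causal network for $G$, so it obeys the three rules. After clearing denominators, each instance of a rule is a polynomial identity in $\rho$. Hence $\varepsilon(Pr_\rho)=0$ for all $|\rho|<1$.

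*Excluding a network.* Put $\eta=(1-\rho)/2$, and suppose that a causal network for $G$ induces $Pr_\rho$. By adding private hidden variables, we may assume that each variable is a function of its parents and hidden parents. Fix all variables outside the pattern by intervention. We show in each case that $\eta$ cannot be small.

*Patterns 1 and 3.* Let $z$ be $a$ in pattern 1 and $y$ in pattern 3, and let $z$ have $q$ values. When $z$ is free, $\hat a\hat b=-1$ with probability $1-\eta$. This event implies that $\hat a\hat b=-1$ would occur under one of the $q$ interventions on $z$. Under each of them it has probability $\eta$. So $1-\eta\le q\eta$.

*Pattern 2.* Choose one value of each sign for $x$ and for $y$. Let $a_s$ and $b_t$ be the responses of $a$ and $b$ to these values. Each of the four relations $\hat a_s\hat b_t=\langle s,t\rangle$ fails with probability $\eta$. They cannot all hold, since their product reads $1=-1$. So $\eta\ge1/4$.

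*Pattern 4.* Choose one value of each sign for $x$, and let $a_+$ and $a_-$ be the responses of $a$. The variable $b$ has no parent in the pattern. Let $y_i$ be the response of $y$ when $x$ has its negative value and $a=i$. Each of the relations $\hat a_+\hat b=1$ and $\hat a_-\hat b=\hat y_{a_-}$ fails with probability $\eta$. Hence $\hat y_{a_-}=\hat a_+\hat a_-$ with probability at least $1-2\eta$.

However, $a$ and $y$ have no common hidden parent, so the $y_i$ are independent of $(a_+,a_-)$. Each $\hat y_i$ is uniform, as the experiment that sets $a=i$ shows. The probability is therefore $1/2$, and $\eta\ge1/4$.

*Pattern 5.* Leave all four variables free, so that $\hat a\hat b=\langle\hat x,\hat y\rangle$ fails with probability $\eta$. The hidden variables that affect them can be grouped into independent variables $H_{xa},H_{ab},H_{by},H_{xy}$, each affecting only the pair indicated. Given $H_{xy}$, the signs $\hat x$ and $\hat y$ are independent. Let $p$ and $p'$ be their conditional probabilities of being $-1$.

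The event $\hat a\hat b=-1$ is independent of $H_{xy}$, and has probability $c=1/4+\eta/2$. It differs from the event $\hat x=\hat y=-1$ with probability $\eta$. So $\mathbb E|pp'-c|\le\eta$. Also, $\mathbb E[(1-p)(1-p')]=1/4$. Hence

$$\mathbb E[pp'(1-p)(1-p')]\ge\tfrac1{16}-\eta.$$

As in the inflation technique [15], draw two independent copies of $H_{xa}$ and two of $H_{by}$, keeping one copy of the other two. Each of the four combinations has the original distribution. With probability $4\,\mathbb E[pp'(1-p)(1-p')]$, the two copies of $\hat x$ differ and so do the two copies of $\hat y$. In that event one of the four relations fails, as in pattern 2. So $4(1/16-\eta)\le4\eta$, and $\eta\ge1/32$.

In every pattern, therefore, no causal network for $G$ induces $Pr_\rho$ when $\rho$ is close enough to 1. □
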